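# On the Anchoring of Wrong Predictions by Example-Based Abductive Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An example-based abductive explanation is meant to be persuasive because it covers many reference instances of the predicted class (its *anchors*) and none of the other class. We determine how many anchors must be required so that wrong predictions pass the test with vanishing probability, whatever the classifier. We consider $m$ independent references, distributed as the instance to be explained and described by a fixed number $d\ge2$ of numerical attributes. The number is $\omega(\log\log m)$ for distributions with a bounded density, $\Omega(\log^{d-1}m)$ for distributions with a density, and $(1-o(1))m$ in general. Each condition is necessary and sufficient. For a fixed forest, continuous positive class densities and fine enough thresholds, we find the exact constant in the $\log\log m$ growth. It reflects the chance that the prediction is right when $d=2$, but need not do so when $d\ge3$. Finally, we give a filter on anchors under which $\omega(\log^{d-1}m)$ anchors suffice for every distribution.

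## 1 Introduction

One purpose of eXplainable AI (XAI) is to help a user decide whether to rely on a prediction. Abductive explanations [Ignatiev *et al.*, 2019] identify characteristics of an instance that force the output of a model. They are faithful to the model, but they exist for its mistakes too.

Examples bring in information from outside the model. Audemard *et al.* [2024] let the explainee supply reference instances whose classes are known. They call an abductive explanation *$k$-anchored* when it covers at least $k$ references of the predicted class and no reference of the other class. They prove that deciding the existence of such an explanation is $\Sigma_2^p$-complete for random forests, and give an algorithm that maximizes $k$. The explainee is left to judge which value of $k$ is convincing.

In this paper, we ask *how many anchors a wrong prediction can have*. To our knowledge, this question has not been studied. It is not settled by showing that an explanation is accurate on most of the instances it covers. The explanation is built around the instance to be explained, which may be one of its rare exceptions.

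We make three contributions, all for independent references drawn from the same distribution as that instance, and for a fixed number $d$ of numerical attributes. First, we characterize the bounds $k$ that asymptotically screen out the wrong predictions of every classifier (Section 3). For $d\ge2$, the answer is doubly logarithmic, polylogarithmic or linear in the number of references, according to the regularity of the distribution. Second, we prove a limit law for most anchored explanations under continuous positive class densities and fine thresholds (Section 4). With three attributes, a prediction that is almost certainly wrong can receive five times more anchors than one that is almost certainly right. Third, we show that discarding some anchors gives a guarantee for every distribution and every sample size (Section 5). Proofs are given in the supplementary material that follows the references.

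## 2 Preliminaries

An *instance* is a point of $[0,1]^d$, giving the values of attributes $A_1,\dots,A_d$. A *box* is a product of subintervals of $[0,1]$. We consider a finite set $X$ of Boolean conditions of the form $(A_j>\theta)$, with $0<\theta<1$. They divide $[0,1]^d$ into *cells*, which correspond to the truth assignments allowed by the domain theory of the thresholds. A *classifier over $X$*, such as a random forest, is a mapping $f:[0,1]^d\to\{0,1\}$ that is constant on each cell. The instances covered by a term $t$ over $X$ form a box. The term is an *abductive explanation* for $\boldsymbol x$ if this box contains $\boldsymbol x$ and $f$ is constant on it.

The explainee knows $m$ labelled *references* $(\boldsymbol z_1,y_1),\dots,(\boldsymbol z_m,y_m)$. Label $1$ is called positive and label $0$ negative.

**Definition 1** ([Audemard *et al.*, 2024])**.** *An abductive explanation for $\boldsymbol x$ is* $k$-anchored *if it covers at least $k$ references labelled $f(\boldsymbol x)$, called its* anchors*, and no reference labelled $1-f(\boldsymbol x)$.*

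We write $K_m$ for the largest $k$ such that $\boldsymbol x$ has a $k$-anchored explanation, with $K_m=0$ if there is none. References are counted with multiplicity. In all our counterexamples they are almost surely distinct.

The references and the pair $(\boldsymbol x,y)$ are drawn independently from a distribution $P$ on $[0,1]^d\times\{0,1\}$. The prediction is *wrong* if $f(\boldsymbol x)\ne y$. We say that $P$ *has a density* if there are functions $g_0,g_1$ with $P(S\times\{c\})=\int_Sg_c$ for every measurable $S$ and each label $c$. The density is *bounded* if both functions are.

A *learning procedure* provides a pair $(X,f)$ for each $m$, independently of $(\boldsymbol x,y)$. It may use the references, which may therefore belong to the training set.

The set $X$ is *$m$-fine* if all the sides of its cells have length at most $1/m$. Our upper bounds on anchoring hold for every $X$, and our lower bounds are proved for $m$-fine sets. Any condition can be added to a forest without changing its predictions, by adding two stumps that always vote in opposite ways.

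## 3 Safe Anchoring Bounds

**Well-anchored mistakes** A wrong prediction can be very well anchored even when the data are uniform and noise-free.

**Example 1.** *Let instances be uniform on $[0,1]^2$, and positive exactly when $A_1+A_2\le1$. Use the multiples of $0.001$ as thresholds. Let $f$ be a decision tree that predicts $1$ exactly on the cells lying below or across the line $A_1+A_2=1$. Its error rate is $0.05\%$. Take $m=100{,}000$, so that on average $50$ references are misclassified.*

*The instance $\boldsymbol x=(0.4999,\,0.5009)$ is negative, but $f(\boldsymbol x)=1$. The term $t=(A_1\le0.5)\wedge(A_2\le0.501)$ is an abductive explanation for $\boldsymbol x$. It covers $25{,}050$ references on average. The negative part of its box has area $5\cdot10^{-7}$, so with probability at least $95\%$ it covers no negative reference.*

**Which bounds are safe** Consider an explainee who accepts a prediction only when it has at least $k_m$ anchors.

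**Definition 2.** *A sequence $(k_m)$ of positive integers is* safe *for a family of distributions if, for every $P$ in the family and every learning procedure,*
$$\lim_{m\to\infty}\Pr[\,f(\boldsymbol x)\ne y\text{ and }K_m\ge k_m\,]=0.$$

For a fixed imperfect classifier, this means that the proportion of its mistakes that are accepted tends to zero.

**Proposition 1.** *Let $d\ge2$ be fixed. A sequence $(k_m)$ is safe*

1. *for the distributions with a bounded density if and only if $k_m/\ln\ln m\to\infty$;*
2. *for the distributions with a density if and only if $\liminf k_m/(\ln m)^{d-1}>0$;*
3. *for all distributions if and only if $\liminf k_m/m\ge1$.*

*When $d=1$, a sequence is safe for any of these families if and only if $k_m\to\infty$.*

Thus, from two attributes on, no useful bound is safe for all distributions. The counterexamples for items 2 and 3 need no label noise: the class is a function of the attributes.

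The three rates have different causes. About $(\ln m)^{d-1}$ essentially different boxes of volume near $1/m$ contain $\boldsymbol x$. With a bounded density, a wrong prediction gets its anchors from the luckiest of them. With an unbounded density, one of them can reach a small cluster of references. Without a density, the mistakes can lie along a curve and all share the same anchors.

## 4 Most Anchored Explanations under Noise

Suppose now that both labels are possible everywhere. Right and wrong predictions then have anchorings of the same order, and we ask whether the more reliable ones get more anchors. The answer involves the lower-dimensional boxes that pass through $\boldsymbol x$.

**Definition 3.** *Let $g_0,g_1$ be continuous and positive, and let $J\subseteq\{1,\dots,d\}$. A* $J$-slice *through $\boldsymbol x$ is a closed box $Q\ni\boldsymbol x$ on which $f$ is constant and whose sides of positive length are exactly those indexed by $J$. Its* precision *is*
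$$p(Q)=\frac{\int_Qg_{f(\boldsymbol x)}}{\int_Q(g_0+g_1)},$$
*where the integrals are over the coordinates in $J$. We write $p_J(\boldsymbol x)$ for the supremum of $p(Q)$ over the $J$-slices through $\boldsymbol x$.*

For $J=\emptyset$, the integrals are the values at $\boldsymbol x$. Hence $p_\emptyset(\boldsymbol x)$ is the probability that the prediction at $\boldsymbol x$ is right.

**Proposition 2.** *Let $d\ge2$, and let $g_0,g_1$ be continuous and positive on $[0,1]^d$. Let $f$ be a fixed classifier over $X_0$, and let $\boldsymbol x\in(0,1)^d$ be a fixed instance lying on no threshold of $X_0$. If explanations are formed over $m$-fine sets $X\supseteq X_0$, then, in probability,*
$$\frac{K_m}{\ln\ln m}\ \longrightarrow\ \kappa(\boldsymbol x)=\max_{|J|\le d-2}\ \frac{d-1-|J|}{\ln(1/p_J(\boldsymbol x))}.$$

When $d=2$, the limit is $1/\ln(1/p_\emptyset(\boldsymbol x))$. Under these assumptions, anchoring therefore ranks predictions asymptotically by their chance of being right. When $d\ge3$, a long and thin explanation can instead draw its anchors from a distant region.

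**Example 2.** *Let $d=3$, let instances be uniform, and let $f\equiv1$. Take interior points $\boldsymbol x,\boldsymbol x'$ that differ on every attribute, so that no axis-parallel line through one meets an axis-parallel line through the other. We can then choose a continuous $g_1=1-g_0$ with values in $(0,1)$ such that:*

- *$g_1=0.99$ on the three axis-parallel lines through $\boldsymbol x'$;*
- *$g_1(\boldsymbol x)=0.01$, but the mean of $g_1$ along one axis-parallel line through $\boldsymbol x$ is at least $0.999$.*

*The prediction at $\boldsymbol x'$ is right with probability $99\%$, and $\kappa(\boldsymbol x')=2/\ln(1/0.99)<199$. The prediction at $\boldsymbol x$ is wrong with probability $99\%$, and $\kappa(\boldsymbol x)\ge1/\ln(1/0.999)>999$.*

## 5 Unchallenged Anchors

In Example 1, the explanation stops just beyond $\boldsymbol x$ in the directions where negative references lie, and extends far in the others. We now discard the anchors obtained in this way.

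Let $r_j(\boldsymbol z)$ be the number of points among $\boldsymbol x,\boldsymbol z_1,\dots,\boldsymbol z_m$ whose $j$-th coordinate is smaller than that of $\boldsymbol z$. Using these ranks avoids any choice of units.

**Definition 4.** *A reference $\boldsymbol z$ labelled $f(\boldsymbol x)$ is* challenged *if some reference $\boldsymbol z'$ with the other label satisfies*
$$|r_j(\boldsymbol z')-r_j(\boldsymbol x)|\le|r_j(\boldsymbol z)-r_j(\boldsymbol x)|\quad\text{for every }j.$$
*We write $U_m$ for the largest number of unchallenged anchors of a $0$-anchored explanation for $\boldsymbol x$, with $U_m=0$ if there is none.*

In other words, an example does not count when a counterexample resembles $\boldsymbol x$ at least as much in every respect.

**Example 3** (Example 1 cont'd)**.** *Suppose that $(0.502,\,0.502)$ is a reference. It is negative, but $t$ does not cover it. Suppose it lies $210$ and $110$ ranks away from $\boldsymbol x$ on the two attributes, which are typical values. Then this reference alone leaves fewer than $640$ anchors unchallenged.*

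Challenged references can be found with $O(dm^2)$ comparisons. Once they are deleted, the algorithm of Audemard *et al.* [2024] computes $U_m$ without modification.

**Proposition 3.** *For all $d,m,k\ge1$, every distribution and every learning procedure,*
$$\Pr[\,f(\boldsymbol x)\ne y\text{ and }U_m\ge k\,]\le\frac{2\,(2\lfloor\log_2m\rfloor+3)^{d-1}}{k}.$$
*Conversely, let $d\ge2$ be fixed and $k_m=o((\ln m)^{d-1})$. There are distributions $P_m$ for which this probability, with $k=k_m$, $f\equiv1$ and $X$ $m$-fine, tends to $1/2$.*

The filter preserves linear anchoring for right predictions in noise-free regions.

**Proposition 4.** *Let $P$ have a density, let $X$ be $m$-fine, and fix $\boldsymbol x\in(0,1)^d$. Suppose that on some fixed neighbourhood of $\boldsymbol x$ the classifier always predicts $c$, with $g_c>0$ and $g_{1-c}=0$ there. Then $\Pr[U_m\ge\beta m]\to1$ for some $\beta>0$.*

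For example, requiring $(\ln m)^d$ unchallenged anchors makes the probability of accepting a wrong prediction tend to zero, uniformly over all distributions. The predictions of Proposition 4 are still accepted with probability tending to one.

## 6 Other Related Work

Uniform convergence [Blumer *et al.*, 1989] shows that a box containing many references, all of one class, has a small error rate on average over the box. The precision of the rules of Ribeiro *et al.* [2018] is also an average, measured against the model. Example 1 shows that such an average need not describe the explained instance. The upper bounds in Propositions 1 and 3 do not use the faithfulness of explanations, so they also apply to boxes checked only against the references, in the spirit of [Cooper and Amgoud, 2023].

The closest result to Proposition 2 is due to Fill *et al.* [2024]. After a change of variables, it states that among $m$ uniform points, the largest empty box at a fixed corner of the cube has volume asymptotic to $(d-1)\ln\ln m/m$. They use first and second moments, as we do, and obtain finer error terms. Proposition 2 deals with labelled points, arbitrary boxes around $\boldsymbol x$ and non-uniform densities, which give rise to the maximum over slices. Even with constant precision $p$, the largest box is not the most anchored one: multiplying its volume by the density of anchors gives the constant $(d-1)p/(1-p)$, which is smaller than $(d-1)/\ln(1/p)$. The factor $1/\ln(1/p)$ is that of the longest run of heads [Erdős and Rényi, 1970].

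The order $(\ln m)^{d-1}$ is classical for the number of Pareto maxima [Barndorff-Nielsen and Sobel, 1966]. It also governs the layered nearest neighbours on which random forests rely [Lin and Jeon, 2006; Biau and Devroye, 2010], and our inequality (1) is the standard estimate behind those counts. The gap between items 1 and 2 of Proposition 1 is a sampling analogue of a known one: averages over shrinking boxes recover bounded functions [Jessen *et al.*, 1935], but not all integrable functions [Saks, 1934].

Balsubramani *et al.* [2019] predict from a ball around $\boldsymbol x$ whose labels are significantly unbalanced, and prove consistency for every distribution on $\mathbb R^d$. Their balls are nested and centred at $\boldsymbol x$, whereas explanations are neither. Our proof of the upper bound in Proposition 3 adapts the counting argument of Stone [1977], with dyadic classes of ranks in place of cones.

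## 7 Conclusion and Perspectives

For independent references and a fixed number of numerical attributes, we have determined which numbers of anchors asymptotically screen out wrong predictions. We have also found the exact growth of anchoring under continuous positive class densities and fine thresholds, and given a filter with a distribution-free guarantee.

These results are theoretical, and they are informative mainly when there are few attributes. Propositions 1 and 2 are asymptotic and not uniform in the distribution, and the bound of Proposition 3 is exponential in $d$. It would be useful to let $d$ grow with $m$, and to measure how many anchors are challenged on real datasets.

## References

[Audemard *et al.*, 2024] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. On the computation of example-based abductive explanations for random forests. In *Proc. of IJCAI'24*, 2024.

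[Balsubramani *et al.*, 2019] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. In *Proc. of NeurIPS'19*, 2019.

[Barndorff-Nielsen and Sobel, 1966] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.*, 11:249–269, 1966.

[Biau and Devroye, 2010] G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *J. Multivariate Anal.*, 101:2499–2518, 2010.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[Cooper and Amgoud, 2023] M. C. Cooper and L. Amgoud. Abductive explanations of classifiers under constraints: Complexity and properties. In *Proc. of ECAI'23*, pages 469–476, 2023.

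[Erdős and Rényi, 1970] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.*, 23:103–111, 1970.

[Fill *et al.*, 2024] J. A. Fill, D. Q. Naiman, and A. Sun. Sharpened localization of the trailing point of the Pareto record frontier. arXiv:2402.17221, 2024.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, pages 1511–1519, 2019.

[Jessen *et al.*, 1935] B. Jessen, J. Marcinkiewicz, and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.*, 25:217–234, 1935.

[Lin and Jeon, 2006] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.*, 101:578–590, 2006.

[Ribeiro *et al.*, 2018] M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: High-precision model-agnostic explanations. In *Proc. of AAAI'18*, 2018.

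[Saks, 1934] S. Saks. Remark on the differentiability of the Lebesgue indefinite integral. *Fund. Math.*, 22:257–261, 1934.

[Stone, 1977] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–645, 1977.

## Supplementary Material: Proofs

Boxes are closed, except for cells, the boxes of terms and the cores defined in Part B. We write $|B|$ for the volume of $B$, and $G_c(B)=P(B\times\{c\})$. The box $B^*$ consists of the instances within sup-distance $1/m$ of $B$. The smallest box containing $\boldsymbol x$ and $\boldsymbol z$ is $[\boldsymbol x,\boldsymbol z]$. A box is *clean* if it contains no negative reference. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$.

### A. Two lemmas on boxes

**Lemma 1.** *Suppose that $f(\boldsymbol x)=1$.*

*(a) If $K_m\ge k\ge1$, then some clean box $B\ni\boldsymbol x$ on which $f$ is constant contains at least $k$ references.*

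*(b) If $X$ is $m$-fine, $f$ is constant on a box $B\ni\boldsymbol x$, and $B^*$ is clean, then some $0$-anchored explanation for $\boldsymbol x$ covers $B$.*

*Proof.* For (a), take the smallest box containing $\boldsymbol x$ and the anchors. For (b), the cells that meet $B$ form the box of a term. This box lies between $B$ and $B^*$, and $f$ is constant on it. ∎

When $P$ has a density, almost surely no reference shares a coordinate with $\boldsymbol x$. The box in (a) then has positive volume.

Fix $\boldsymbol x$ and $\eta\in(0,1/4]$. Let $B=\prod_j[x_j-l_j,\,x_j+l'_j]$ have positive sides $s_j=l_j+l'_j$, with $l_j,l'_j\ge0$. Its *shape* is the vector $a\in\mathbb N^d$ such that $2^{-a_j}\le s_j<2^{1-a_j}$, and its *level* is $\sum_ja_j$.

Round $l_j$ and $l_j'$ down to multiples of $\eta2^{-a_j}$ to obtain a box $B^-$. Use the next multiples instead, and intersect with the cube, to obtain $B^+$. Then $\boldsymbol x\in B^-\subseteq B\subseteq B^+$, and
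$$|B^-|\ge(1-2\eta)^d|B|,\qquad|B^+|\le(1+2\eta)^d|B|.$$
Each shape yields at most $(2/\eta+1)^{2d}$ pairs $(B^-,B^+)$.

**Lemma 2.** *Let $P$ have a density, with $G_0(B)\ge c|B|$ for some $c>0$ and all boxes $B\ni\boldsymbol x$. Let $S$ be a measurable set on which $g_1\le\Lambda$. Let $\mathcal B$ be a fixed family of boxes of positive volume containing $\boldsymbol x$, with $O((n+1)^h)$ shapes at level $n$, where $0\le h\le d-1$. Suppose that, for some $q\in(0,1)$ and all $B\in\mathcal B$,*
$$\frac{G_1(B^+\cap S)}{G_1(B^+\cap S)+G_0(B^-)}\le q.$$
*If $\gamma>h/\ln(1/q)$, then w.h.p. no clean box of $\mathcal B$ contains $\gamma\ln\ln m$ or more references lying in $S$.*

*Proof.* Let $L=\log_2m$ and $k=\lceil\gamma\ln\ln m\rceil$. An offending box gives a pair in which $B^-$ is clean and $B^+\cap S$ contains at least $k$ positive references. We take a union bound over pairs, according to the level $n$.

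*Levels $n<L-2\log_2L$.* Here $G_0(B^-)\ge c2^{-d}L^2/m$, so $B^-$ is clean with probability at most $\exp(-c2^{-d}L^2)$. There are $O(L^d)$ such pairs, so they contribute $o(1)$.

*Levels $n>L+d\log_2L$.* The set $B^+\cap S$ contains a positive reference with probability at most $m\Lambda3^d2^{-n}$. Summing over these levels, with $O((n+1)^{d-1})$ pairs each, gives $O(1/L)$.

*Other levels.* There are $O(L^h\log L)$ pairs. For a given pair, call a reference *relevant* if it is positive and in $B^+\cap S$, or negative and in $B^-$. Given which references are relevant, their labels are independent, and each is positive with probability at most $q$. So the probability that there are at least $k$ of them, all positive, is at most $q^k\le(\ln m)^{-\gamma\ln(1/q)}$. These pairs also contribute $o(1)$. ∎

### B. Proof of Proposition 2

By symmetry, assume that $f(\boldsymbol x)=1$. The point $\boldsymbol x$ is interior to a cell of $X_0$, and $g_0,g_1$ are bounded above and away from zero. Hence every $p_J=p_J(\boldsymbol x)$ is defined and lies in $(0,1)$.

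**Upper bound** Let $\gamma>\kappa(\boldsymbol x)$, and let $\eta$ be small. By uniform continuity, there is an integer $a^*$ such that $g_0$ and $g_1$ each vary by a factor at most $1+\eta$ between points at sup-distance at most $2^{-a^*}$.

For $J\subseteq\{1,\dots,d\}$, let $\mathcal B_J$ consist of the boxes $B\ni\boldsymbol x$ of positive volume on which $f$ is constant and whose shape satisfies $\{j:a_j\le a^*\}=J$. This family has $O((n+1)^h)$ shapes at level $n$, with $h=\max(0,d-1-|J|)$.

Let $B\in\mathcal B_J$. Setting the coordinates outside $J$ to those of $\boldsymbol x$ maps $B$ onto a $J$-slice, and moves each point by less than $2^{-a^*}$. Therefore
$$\frac{G_1(B)}{G_0(B)}\le(1+\eta)^2\frac{p_J}{1-p_J}.$$
Moreover, $G_1(B^+)\le(1+O(\eta))G_1(B)$ and $G_0(B^-)\ge(1-O(\eta))G_0(B)$, with constants depending only on $d,g_0,g_1$.

Lemma 2 thus applies with $S=[0,1]^d$ and $q=p_J+O(\eta)$. For $\eta$ small enough, $\gamma>h/\ln(1/q)$ holds for every $J$. By Lemma 1(a), $K_m<\gamma\ln\ln m$ w.h.p.

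**Lower bound** Fix $J$ with $n=d-|J|\ge2$, a $J$-slice $Q$ of precision $p$, and $0<\gamma<(n-1)/\ln(1/p)$. It suffices to show that $K_m\ge k=\lceil\gamma\ln\ln m\rceil$ w.h.p. Put
$$\rho=\ln m,\qquad v=\frac{k}{m\int_Q(g_0+g_1)}.$$

Consider the integer vectors $b=(b_j)_{j\notin J}$ with $\sum_jb_j=0$ and $\rho^{|b_j|}\le m^{1/(5d)}$. There are $(\ln m)^{n-1-o(1)}$ of them. For each, set $s_j=v^{1/n}\rho^{b_j}$. The $s_j$ have product $v$, tend to zero uniformly, and exceed $m^{-3/4}$ for large $m$.

Let $B_b$ have the same sides as $Q$ for $j\in J$, and the sides $[x_j,x_j+s_j]$ for $j\notin J$. Its *core* $C_b$ has the sides $(x_j+s_j/\rho,\,x_j+s_j]$ for $j\notin J$ instead. For large $m$, and uniformly in $b$, the following hold.

- The box $B_b$ lies in the cube and $f$ is constant on it, since its short sides cross no threshold of $X_0$.
- The cores are disjoint, since distinct vectors give values of some $s_j$ that differ by a factor at least $\rho$.
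- The probability $w_b$ that a reference lies in $C_b$ is $(1+o(1))k/m$, and $u_b=G_1(C_b)=(1+o(1))pk/m$.
- The probability that a reference lies in $B_b^*\setminus C_b$ is $O(k/(m\rho))$.

Let $E_b$ be the event that $C_b$ contains exactly $k$ references, all positive. By Stirling's formula,
$$\Pr[E_b]=\binom mku_b^k(1-w_b)^{m-k}=p^ke^{o(k)}=(\ln m)^{-\gamma\ln(1/p)+o(1)}.$$
So the number $Z$ of events $E_b$ that occur satisfies $\mathbb EZ\to\infty$. For $b\ne b'$,
$$\begin{aligned}\Pr[E_b\cap E_{b'}]&=\binom mk\binom{m-k}ku_b^ku_{b'}^k(1-w_b-w_{b'})^{m-2k}\\&\le\frac{\Pr[E_b]\Pr[E_{b'}]}{(1-w_b)^k(1-w_{b'})^k}=(1+o(1))\Pr[E_b]\Pr[E_{b'}].\end{aligned}$$
By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ w.h.p.

Given $E_b$, some reference lies in $B_b^*\setminus C_b$ with probability $O(k/\rho)=o(1)$. By Markov's inequality, w.h.p. this happens together with $E_b$ for fewer than $\mathbb EZ/2$ vectors $b$. Hence w.h.p. some $B_b$ contains $k$ references while $B_b^*$ is clean. Lemma 1(b) gives $K_m\ge k$. ∎

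### C. Proof of Proposition 1: the conditions are sufficient

For items 1 to 3, by symmetry, it suffices to treat the mistakes with $y=0$ and $f(\boldsymbol x)=1$. Let $W_m$ be the largest number of references in a clean box containing $\boldsymbol x$, or $0$ if there is no such box. For these mistakes $K_m\le W_m$ by Lemma 1(a), and $W_m$ does not depend on the classifier.

We use the strong differentiation theorem [Jessen *et al.*, 1935]: *if $\varphi$ is bounded and measurable, then for almost every $\boldsymbol x$, the mean of $\varphi$ over a box of positive volume containing $\boldsymbol x$ tends to $\varphi(\boldsymbol x)$ as the diameter of the box tends to zero.*

**Lemma 3.** *Let $P$ have a density, and let $c(\boldsymbol x)=\inf G_0(B)/|B|$ over the boxes $B\ni\boldsymbol x$ of positive volume.*

*(a) $c(\boldsymbol x)>0$ for almost every $\boldsymbol x$ such that $g_0(\boldsymbol x)>0$.*

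*(b) Let $c(\boldsymbol x)>0$ and $\Lambda>0$. There is $\gamma$ such that w.h.p. every clean box containing $\boldsymbol x$ has fewer than $\gamma\ln\ln m$ references in $S=\{g_1\le\Lambda\}$.*

*Proof.* The function $c$ is measurable, since the infimum can be restricted to boxes with rational corners.

(a) Apply the theorem to $\varphi=\min(g_0,1)$. For almost every $\boldsymbol x$ with $g_0(\boldsymbol x)>0$, there is $\delta\in(0,1)$ such that $G_0(B)\ge\varphi(\boldsymbol x)|B|/2$ for all boxes $B\ni\boldsymbol x$ with sides at most $\delta$. Any box $B\ni\boldsymbol x$ contains such a box of volume $\delta^d|B|$, obtained by shrinking it towards $\boldsymbol x$. Hence $c(\boldsymbol x)\ge\delta^d\varphi(\boldsymbol x)/2$.

(b) With $\eta=1/4$, we have $G_1(B^+\cap S)\le\Lambda3^d|B^-|\le\Lambda3^dG_0(B^-)/c(\boldsymbol x)$. Apply Lemma 2 to all boxes of positive volume containing $\boldsymbol x$, with $h=d-1$. ∎

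**Item 1** Take $\Lambda\ge\sup g_1$. By Lemma 3, $\Pr[W_m\ge k_m\mid\boldsymbol x]\to0$ for almost every $\boldsymbol x$ with $g_0(\boldsymbol x)>0$. Dominated convergence concludes.

**Item 2** Suppose that $k_m\ge\alpha(\ln m)^{d-1}$ for large $m$, with $\alpha>0$. We first note that, for $T\ge1$,
$$I_d(T)=\int_{[0,1]^d}e^{-Tu_1\cdots u_d}\,du\le\frac{(1+\ln T)^{d-1}}T.\tag1$$
This follows by induction from $I_1(T)\le1/T$ and $I_d(T)\le1/T+\int_{1/T}^1I_{d-1}(Tu)\,du$.

Fix $c,\Lambda>0$, and let
$$\Gamma=\{\boldsymbol x:c(\boldsymbol x)\ge c,\ g_0(\boldsymbol x)\le1/c\},\qquad\tau=\int_{\{g_1>\Lambda\}}g_1.$$
Let $V$ count the positive references $\boldsymbol z$ such that $g_1(\boldsymbol z)>\Lambda$ and $[\boldsymbol x,\boldsymbol z]$ is clean. With $T=c(m-1)\ge1$,
$$\begin{aligned}\mathbb E\big[V\,\mathbf 1_{y=0,\ \boldsymbol x\in\Gamma}\big]&=m\int_{\{g_1>\Lambda\}}g_1(\boldsymbol z)\int_\Gamma g_0(\boldsymbol x)\big(1-G_0([\boldsymbol x,\boldsymbol z])\big)^{m-1}d\boldsymbol x\,d\boldsymbol z\\&\le\frac{m\tau}c\,2^dI_d(T).\end{aligned}$$

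If $W_m\ge k_m$, then either $V\ge k_m/2$, or a clean box containing $\boldsymbol x$ has at least $k_m/2$ references in $\{g_1\le\Lambda\}$. For $\boldsymbol x\in\Gamma$, the second event has vanishing probability by Lemma 3(b), since $d\ge2$. Dominated convergence, Markov's inequality and (1) give
$$\limsup_m\ \Pr[y=0,\ W_m\ge k_m]\le\Pr[y=0,\ \boldsymbol x\notin\Gamma]+\frac{2^{d+1}\tau}{\alpha c^2}.$$
Let $\Lambda\to\infty$, so that $\tau\to0$. Then let $c\to0$ and use Lemma 3(a).

**Item 3** Let $\pi=\Pr[y=0]$. There is nothing to prove if $\pi=0$. Otherwise, w.h.p. at least $\pi m/2$ references are negative, so that $W_m\le(1-\pi/2)m<k_m$.

**One attribute** Regard $(\boldsymbol x,y)$ as the point of index $0$ among $m+1$ labelled points. Say that $i$ *reaches* $l$ if their labels differ and no other point with the label of $i$ lies in the closed interval between them. Each $l$ is reached by at most one point on each side, counting ties as being on the right. By exchangeability, point $0$ reaches at most two points on average. If the prediction is wrong, it reaches all its anchors. Hence $\Pr[f(\boldsymbol x)\ne y,\ K_m\ge k]\le2/k$. ∎

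### D. Proof of Proposition 1: the conditions are necessary

Throughout this part, $f\equiv1$ and $X$ is $m$-fine. The prediction is wrong exactly when $y=0$.

**Item 1** Suppose that $k_m\le C\ln\ln m$ for infinitely many $m$. Take constant densities $g_1=p<1$ and $g_0=1-p$, with $(d-1)/\ln(1/p)>C$. By Proposition 2, $\Pr[y=0,\ K_m\ge k_m]\to1-p$ along these values of $m$.

**Item 2** We use many small clusters of positive instances. Let $\theta\in[1/\ln m,1]$. A point $\boldsymbol p$, called a *centre*, *serves* $\boldsymbol x$ if the numbers $u_j=|p_j-x_j|$ satisfy
$$\min_ju_j\ge m^{-3/4}\quad\text{and}\quad\prod_ju_j\le\theta/m.$$
The *cluster* of $\boldsymbol p$ is a cube of side $m^{-2}$ that contains $\boldsymbol p$ and lies in $[0,1]^d$.

**Lemma 4.** *For $d\ge2$ there is $c_d>0$ such that the following hold for all large $m$ and all $\theta\in[1/\ln m,1]$.*

*(a) With $N$ independent uniform centres, the expected volume of the set of unserved instances is at most $\exp(-c_d\theta N(\ln m)^{d-1}/m)$.*

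*(b) Let $g_0\le1$, let $\boldsymbol p$ serve $\boldsymbol x$, and let the cluster $C$ of $\boldsymbol p$ satisfy $G_1(C)\ge2k/m$. With probability at least $1-120^d\theta-e^{-k/4}$, the cluster contains at least $k$ positive references and the box*
$$E=\{\boldsymbol z\in[0,1]^d:|z_j-x_j|\le60u_j\text{ for all }j\}$$
*is clean. In that case, some $0$-anchored explanation for $\boldsymbol x$ covers $C$.*

*Proof.* (a) Let $\delta=1/(2d^2)$. Choose $u_1,\dots,u_{d-1}\in[m^{-1/d-\delta},m^{-1/d}]$. Then choose $u_d\in[\lambda/2,\lambda]$, where $\lambda=\theta/(mu_1\cdots u_{d-1})$. For large $m$, all the $u_j$ lie in $[m^{-3/4},1/2]$. These vectors fill a volume $\theta(\delta\ln m)^{d-1}/(2m)$.

From any $\boldsymbol x$, one can move by up to $1/2$ in one direction along each axis without leaving the cube. So a uniform centre serves $\boldsymbol x$ with probability at least that volume. Take $c_d=\delta^{d-1}/2$.

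(b) We have $G_0(E)\le120^d\theta/m$. A union bound and the Chernoff bound give the stated probability. The smallest box $B$ containing $\boldsymbol x$ and $C$ satisfies $B^*\subseteq E$, so Lemma 1(b) applies. ∎

Suppose now that $\liminf k_m/(\ln m)^{d-1}=0$. Choose integers $m_1<m_2<\cdots$ such that
$$k_{m_i}\le k'_i=16^{-i}(\ln m_i)^{d-1}.$$
Put $\theta_i=2^{-i}$, $w_i=2^{-i-1}$ and $N_i=\lfloor w_im_i/(2k'_i)\rfloor$. Take the $m_i$ large enough that Lemma 4 applies with $\theta_i$, that $k'_i\ge i$ and $N_i\ge1$, and that $\sum_im_i^{-3}\le1/2$. Then
$$\theta_iN_i(\ln m_i)^{d-1}/m_i\ge4^i/8.$$
By Lemma 4(a), for each $i$ we can fix $N_i$ centres so that the unserved volume tends to zero as $i\to\infty$.

Give each of their clusters a positive mass $w_i/N_i$, spread uniformly. The total positive mass is $1/2$. Spread the negative mass $1/2$ uniformly outside all the clusters. The clusters have total volume at most $\sum_im_i^{-3}\le1/2$, so $g_0\le1$.

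This distribution has a density, and its labels are a function of the attributes. Applying Lemma 4(b) with $k=k'_i$ gives $\Pr[y=0,\ K_{m_i}\ge k_{m_i}]\to1/2$.

**Item 3** Suppose that $k_m\le(1-\varepsilon)m$ for infinitely many $m$, with $0<\varepsilon<1$. Let $\beta=\varepsilon/8$. With probability $\beta$, draw the negative instance $(u,\,3/2-u,\,0,\dots,0)$ with $u$ uniform in $[1/2,1]$. Otherwise, draw a positive instance uniformly in $[0,1/4]^d$.

For a negative $\boldsymbol x$, the box $B=[0,x_1]\times[0,x_2]\times[0,1]^{d-2}$ contains all the positive references. There are at least $(1-\varepsilon)m$ of them w.h.p. A negative reference in $B^*$ must satisfy $|u-x_1|\le1/m$, so $B^*$ is clean with probability at least $1-4\beta\ge1/2$. By Lemma 1(b), $\Pr[y=0,\ K_m\ge k_m]\ge\beta/2-o(1)$ along these values of $m$.

**One attribute** Suppose that $k_m=k$ for infinitely many $m$, and take $g_0=g_1=1/2$. Let $B\ni\boldsymbol x$ be an interval of length $1/m$. The probability that $B$ contains $k$ positive references and that $B^*$ contains no other reference is at least
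$$\binom mk(2m)^{-k}(1-3/m)^{m-k}\ \longrightarrow\ \frac{e^{-3}}{2^kk!}>0.$$
Lemma 1(b) concludes. ∎

### E. Proof of Proposition 3

**Upper bound** Put $(\boldsymbol z_0,y_0)=(\boldsymbol x,y)$, and write $r_j(i)$ for $r_j(\boldsymbol z_i)$. Write $i\to l$ if $y_i\ne y_l$ and no $i'\ne i$ with $y_{i'}=y_i$ satisfies
$$|r_j(i')-r_j(i)|\le|r_j(l)-r_j(i)|\quad\text{for every }j.\tag2$$
If the prediction is wrong, every unchallenged anchor $l$ satisfies $0\to l$.

Fix $l$, and let $D_j(i)=r_j(i)-r_j(l)$, an integer in $[-m,m]$. Classify the indices $i$ with $i\to l$ by recording:

- for each $j<d$, whether $D_j(i)=0$ and, if not, its sign and $\lfloor\log_2|D_j(i)|\rfloor$;
- whether $D_d(i)\ge0$.

There are at most $F=2(2\lfloor\log_2m\rfloor+3)^{d-1}$ classes.

Suppose that $i\ne i'$ are in the same class, with $|D_d(i')|\le|D_d(i)|$. Then $y_i=y_{i'}$. Inequality (2) holds for $j=d$, since $D_d(i)$ and $D_d(i')$ are on the same side of zero. It holds for $j<d$, since $D_j(i)$ and $D_j(i')$ are both zero, or have the same sign and absolute values in a common interval $[2^s,2^{s+1})$. This contradicts $i\to l$.

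So at most $F$ indices $i$ satisfy $i\to l$, and there are at most $(m+1)F$ such pairs in all. By exchangeability, the expected number of $l$ with $0\to l$ is at most $F$. Markov's inequality gives the bound $F/k$.

**Lower bound** Increasing $k_m$ if necessary, assume that $k_m\to\infty$. Put
$$N=\Big\lfloor\frac m{4k_m}\Big\rfloor,\qquad\theta=\max\Big(\frac1{\ln m},\sqrt{\frac{k_m}{(\ln m)^{d-1}}}\Big).$$
Then $\theta\to0$ and $\theta N(\ln m)^{d-1}/m\to\infty$.

Cut the cube into $M=\lfloor m^{4/5}\rfloor$ equal slabs along each axis. By Lemma 4(a), Markov's inequality and the Chernoff bound, we can fix $N$ centres that leave an unserved volume $o(1)$, with at most $2N/M$ centres in each slab. Let $P_m$ have $g_0=1/2$, and give each cluster a positive mass $1/(2N)$, spread uniformly.

A cluster that meets a slab has its centre in that slab or an adjacent one. So every slab has mass between $1/(2M)$ and $7/(2M)$. By the Chernoff bound, w.h.p. every slab contains between $m/(4M)$ and $4m/M$ references. On that event, and for large $m$, every subinterval of $[0,1]$ of length $s\ge m^{-3/4}$ contains the $j$-th coordinates of between $ms/5$ and $5ms$ references, for each $j$.

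Let $\boldsymbol x$ be served by $\boldsymbol p$. A reference in the cluster of $\boldsymbol p$ is within distance $2u_j$ of $\boldsymbol x$ on each attribute $j$, hence within $10mu_j+1\le11mu_j$ ranks. A reference outside the box $E$ of Lemma 4 is at least $12mu_j$ ranks away on some attribute $j$. So, when $E$ is clean, no reference in the cluster is challenged. Lemma 4(b) gives $\Pr[y=0,\ U_m\ge k_m]\to1/2$. ∎

### F. Proof of Proposition 4

By symmetry, assume that $c=1$. Choose $\delta>0$ such that the cube of half-width $2\delta$ centred at $\boldsymbol x$ lies in the given neighbourhood and in $[0,1]^d$. There is $\alpha>0$ such that each of the $2d$ slabs between $x_j$ and $x_j\pm2\delta$ has mass at least $3\alpha$. Negative references almost surely lie outside that cube. So w.h.p. each of them is at least $2\alpha m$ ranks away from $\boldsymbol x$ on some attribute.

Since $P$ has a density, there is $\delta'\in(0,\delta)$ such that each slab $\{|z_j-x_j|\le\delta'\}$ has mass at most $\alpha$. Let $B$ be the intersection of these slabs. W.h.p. every reference in $B$ is fewer than $2\alpha m$ ranks away from $\boldsymbol x$ on all attributes, and is therefore unchallenged.

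W.h.p. the box $B$ contains at least $mG_1(B)/2$ references, and $G_1(B)>0$. For large $m$, the box $B^*$ is almost surely clean. Lemma 1(b) gives the result with $\beta=G_1(B)/2$. ∎
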